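\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Tail conditions for uniform eigenvectors]{Tail conditions for a bulk eigenvector of a smooth Wigner matrix to be uniform on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
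Consider a real symmetric Wigner matrix whose entry law $\xi$ has a finite moment of some order larger than two, and a smooth positive density $f$ such that every $f^{(j)}/f$ has all moments. Let $u$ be an eigenvector at a bulk energy $E\in(-2,2)$. For $|E|<1+1/\sqrt2$ we prove that the whole vector $u$ is asymptotically uniform on the sphere, in total variation, if and only if $x^3\P(|\xi|>x)\to0$. For $1+1/\sqrt2\le|E|<2$ the critical number of moments is $2+2(|E|-1)^2$; there we leave the case of equality open. For Student entries with between three and four degrees of freedom, this gives an explicit energy inside the bulk at which the law of $u$ changes from asymptotically uniform to asymptotically singular. As applications we obtain an exact strong representation of $u$, and a non-universal limit for its largest coordinate under regularly varying tails.
\end{abstract}

\maketitle

\section{Introduction and main result}

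Skorokhod's theorem \cite{Sk} turns weak convergence on a fixed Polish space into almost sure convergence. Random matrices of growing order do not live on a fixed space. For this reason Bai and Hu \cite{BH}, following reports of Bai, Liang and Vervaat, extended the theorem to statistics defined on varying spaces. One of their examples represents the limits of sample eigenvectors in a fixed dimension. When the dimension grows, an eigenvector has no limit, and it is compared instead with a uniform point of the sphere. The strongest representation one can ask for is that the two vectors be \emph{equal} for all large $n$. This is possible exactly when their laws merge in total variation (Example \ref{ex1}). We ask how heavy the tails of the entries may be for this to happen.

The question of how close eigenvectors are to being Haar distributed goes back to Silverstein; see \cite[Chapter 10]{BS} and the survey \cite{OVW}. For Wigner matrices, asymptotic normality of a few coordinates was proved in \cite{KY,TV,BY}. Benigni and Lopatto \cite{BL} recently reached $n^{1/4-\ep}$ coordinates of one eigenvector, for smooth entries with all moments. The Gumbel law for the largest coordinate was obtained for light tails in \cite{BBS,Os,BL}. For eigenvalues the role of the tails is well understood. Edge universality holds if and only if $x^4\P(|\xi|>x)\to0$ \cite{LY}, while $2+\ep$ moments suffice in the bulk \cite{Ag}. For L\'evy matrices, whose entries have infinite variance, even one coordinate of an eigenvector is non-Gaussian \cite{ALM}. We shall see that the critical number of moments for a whole bulk eigenvector is neither two nor four.

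Let $\xi$ have mean $0$ and variance $1$. We call $\xi$ \emph{regular} if it has a positive $C^\infty$ density $f$ and
\[
\E\,|f^{(j)}(\xi)/f(\xi)|^q<\infty\qquad\text{for all }j,q\ge1 .
\]
Student laws are regular, and so is every law with a Gaussian convolution factor. Put
\[
\alpha=\sup\{p:\E|\xi|^p<\infty\}.
\]
Let $W_n=n^{-1/2}(w_{ij})$ be real symmetric, where the $w_{ij}$, $i<j$, and the $w_{ii}/\sqrt2$ are independent copies of $\xi$. Let $\la_1\le\dots\le\la_n$ be its eigenvalues. Fix $E\in(-2,2)$ and indices $a=a_n$ with
\[
\frac an\to\frac1{2\pi}\int_{-2}^E\sqrt{4-s^2}\,ds .
\]
Let $u$ be a unit eigenvector for $\la_a$, multiplied by an independent fair sign. Denote by $\Delta_n\in[0,1]$ the total variation distance between the law of $u$ and the uniform law on $\Sp^{n-1}$. Finally, set
\[
\gamma(E)=\big(\max\{|E|-1,0\}\big)^2,\qquad \alpha_c(E)=\max\{3,\;2+2\gamma(E)\}.
\]

\begin{theorem}\label{th1}
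Let $\xi$ be regular with $\alpha>2$, and let $|E|<2$.
\begin{itemize}
\item[(i)] If $|E|<1+1/\sqrt2$, then $\Delta_n\to0$ if and only if
\begin{equation}\label{tail}
\lim_{x\to\infty}x^3\,\P(|\xi|>x)=0 .
\end{equation}
Condition \eqref{tail} is necessary for $\Delta_n\to0$ at every $|E|<2$.
\item[(ii)] If $\alpha>\alpha_c(E)$, then $\Delta_n\to0$.
\item[(iii)] If $\alpha<\alpha_c(E)$, then $\limsup\Delta_n=1$. If moreover $\P(|\xi|>x)$ is regularly varying, then $\Delta_n\to1$.
\end{itemize}
\end{theorem}

\begin{remark}
An entry of $W_n$ of order one changes the variance of two coordinates of $u$. There are about $n^2\P(|\xi|>\sqrt n)$ such entries, and \eqref{tail} says that this number is $o(\sqrt n)$, the size of ordinary sampling fluctuations. When $|E|>1$, an entry of size $\sqrt{|E|-1}$ multiplies the variance by $1/(1-\gamma(E))$. Once this factor exceeds $2$, fewer than $\sqrt n$ entries can be detected through the largest coordinate. The last phenomenon is known in the detection of sparse Gaussian mixtures \cite{CJJ}.
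\end{remark}

\begin{remark}
Some smoothness is needed, because $\Delta_n=1$ when $\xi$ is discrete. We assume no symmetry and no matching of the third or fourth moment. The theorem does not settle the case $\alpha=\alpha_c(E)$ when $|E|\ge1+1/\sqrt2$.
\end{remark}

In Section 2 we identify the conditional law of $u$ given the large entries, and deduce Theorem \ref{th1}. The lemmas used there are proved in Section 3. Section 4 contains applications.

\section{Proof of Theorem \ref{th1}}

We give the symmetric matrices the inner product $\langle M,N\rangle=\frac12\tr MN$. For $e=\{i,j\}$ with $i\ne j$ put $J_e=e_ie_j^T+e_je_i^T$, and put $J_{\{i\}}=\sqrt2e_ie_i^T$. These matrices form an orthonormal basis, and $\partial_e$ is the derivative in the direction $J_e$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the Euclidean, operator and Hilbert--Schmidt norms. The vector $y_D$ agrees with $y$ on $D$ and vanishes elsewhere.

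An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. There are two small parameters: first $\delta>0$ is fixed, and then $\ep>0$ is chosen small in terms of $\delta$. The notation $U\lesssim U'$ means that $|U|\le n^{C\ep}U'$ for large $n$, where this $C$ depends only on $\delta$. Put $r=(2-|E|)/4$.

We first study matrices $H=A+X+\Gamma$ with the following properties.
\begin{itemize}
\item[(a)] $A$ is deterministic and symmetric, $\|A\|\le n$, and $A$ vanishes outside $D\times D$. Here $|D|\le d$ and $1\le d\le n^{1-\delta}$.
\item[(b)] $\Gamma=\sum_eg_eJ_e$, where the $g_e$ are independent $N(0,t/n)$ and $n^{-\ep}\le t\le1$.
\item[(c)] $X=\sum_ex_eJ_e$ is independent of $\Gamma$. The $x_e$ are independent copies of a variable $x$, except that some prescribed $x_e$ with $e\subset D$ may be zero. Also $|x|\le2n^{-\delta}$, $|\E x|\le1/n$ and $\Var x=(1-t)/n$.
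\item[(d)] W.o.p., $n^{-1}\tr(H-\zeta)^{-1}=m_{sc}(\zeta)+o(1)$ uniformly for $|\Re\zeta-E|\le2r$ and $n^{-1+\ep}\le\Im\zeta\le1$. Here $m_{sc}$ is the Stieltjes transform of the semicircle law.
\end{itemize}
Let $(\la,u)$ be the $a$-th eigenpair of $H$, with a random sign, and put
\[
S=I-\la A+A^2 .
\]
For $|\la|<2$ we have
\begin{equation}\label{Sbd}
S\ge(1-\la^2/4)I,\qquad (1-|\la|/2)(I+A^2)\le S\le2(I+A^2).
\end{equation}
Given $H$, let $z$ have the law $N(0,S^{-1})$, or $N(0,I)$ if $|\la|\ge2$.

\begin{theorem}\label{th2}
Assume {\rm(a)--(d)}. There is a function $\chi$ of the spectrum of $H$, with values in $[0,1]$ and $\P(\chi=1)\to1$, which has the following property. Let $F$ be continuous on $\R\times\Sp^{n-1}$. Suppose either that $|F|\le1$, or that $F(\la,\cdot)$ is $\sqrt n$-Lipschitz for every $\la$. Then
\[
\E\,\chi\big\{F(\la,u)-F(\la,z/|z|)\big\}\lesssim\cE,
\]
where
\[
\cE=n^{3/2}\E x^4+n\sqrt d\,\big(|\E x|+\E|x|^3\big)+d^{3/2}/n .
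\]
\end{theorem}

Gaussian laws with a resolvent covariance are known for finitely many projections of an eigenvector of a deformed Wigner matrix \cite{Be}. Here we need all the coordinates at once. We use Stein's method with infinitesimal rotations, an idea developed in \cite{Me}.

\begin{proof}[Proof of Theorem \ref{th2}]
The cutoff $\chi$ is defined in \eqref{chi}. It vanishes unless $|\la-E|\le r/2$, and we only consider $\la$ near this interval. We may assume that $F$ is smooth and even in $u$. After subtracting a function of $\la$, we may also assume $|F|\le2\sqrt n$.

Write $w=u_{D^c}$. Call a smooth $\R^n$-valued function $b(\la,u)$ \emph{admissible} if it is odd in $u$ and $|b|+|Ab|\le Cn^{-1/2}$. For such $b$ define
\begin{equation}\label{Tdef}
B=bw^T-wb^T,\qquad \cT b=\dv(Bu)+n\,u^T(\la A-A^2)b ,
\end{equation}
where $\dv$ is the divergence on $\Sp^{n-1}$. Lemmas \ref{apriori} and \ref{stein} give
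\begin{equation}\label{two}
|u_D|+|Au|\lesssim\sqrt{d/n}\quad\text{w.o.p.},\qquad \E\,\chi\,\cT b\lesssim\cE .
\end{equation}

Both statements remain true with $z/|z|$ in place of $u$. The first follows from \eqref{Sbd}. For the second, note that $z/|z|$ has a density proportional to $(u^TSu)^{-n/2}$, and that $u^TSBu=|w|^2u^T(A^2-\la A)b$. Integration by parts on the sphere shows that $\cT b$ has the same mean under this density as
\[
n\,\frac{u_D^TSu_D}{u^TSu}\;u^T(\la A-A^2)b .
\]
This is $\lesssim n\cdot(d/n)\cdot\sqrt d/n=d^{3/2}/n$ w.o.p.

It is therefore enough to find a function $F_*(\la)$ and an admissible $b$ such that
\begin{equation}\label{solve}
F-F_*-\cT b\lesssim d^{3/2}/n\qquad\text{when }|u_D|+|Au|\lesssim\sqrt{d/n},
\end{equation}
and such that the left side is bounded everywhere by a power of $n$.

Let $\mathcal G$ be the Laplacian on $\Sp^{k-1}$, with $\varrho=k-2$, or the operator $\Delta-y\cdot\nabla$ on a Euclidean space, with $\varrho=1$. The standard curvature estimates \cite{BGL} are
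\[
|\nabla e^{s\mathcal G}F|\le e^{-\varrho s}\|\nabla F\|_\infty,\qquad
|\nabla e^{s\mathcal G}F|^2\le\frac{\varrho}{e^{2\varrho s}-1}\|F\|_\infty^2 .
\]
Integrating in $s$, we get a solution of $\mathcal G\Phi=F-\int F$ with
\begin{equation}\label{grad}
|\nabla\Phi|\le\min\big\{\|\nabla F\|_\infty/\varrho,\;2\|F\|_\infty/\sqrt\varrho\big\}.
\end{equation}

Put $k=n-|D|$, $\rho=|w|$ and $\omega=w/\rho\in\Sp^{k-1}$. In the coordinates $(u_D,\omega)$ the surface measure of $\Sp^{n-1}$ is $\rho^{k-2}du_D\,d\omega$. Let $\bar F(\la,u_D)$ be the average of $F$ over $\omega$. By \eqref{grad} there is a field $\beta_1$, tangent to $\Sp^{k-1}$, such that
\[
\dv_\omega\beta_1=F-\bar F,\qquad|\beta_1|\le Cn^{-1/2}.
\]
Extend $\bar F$ from $\{|u_D|^2\le1/2\}$ to $\R^D$ by composing it with a smooth radial Lipschitz map into $\{|u_D|^2\le3/4\}$ which is the identity on the smaller ball. Let $F_*(\la)$ be its mean when $y=\sqrt nS^{1/2}u_D$ is standard normal in $\R^D$. Applying \eqref{grad} in the variable $y$ gives an $\R^D$-valued field $\beta_2(\la,u_D)$ with
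\[
\dv_{u_D}\beta_2-n\,u_D^TS\beta_2=\bar F-F_*,\qquad|S^{1/2}\beta_2|\le Cn^{-1/2}.
\]

Let $\vartheta$ be a smooth function of $|u_D|^2$, equal to $1$ on $[0,1/4]$ and to $0$ beyond $1/2$. Put $b=\vartheta\,(\rho^{-1}\beta_1+\rho^{-2}\beta_2)$. This function is admissible by \eqref{Sbd}. The field $Bu$ moves $\omega$ with velocity $\vartheta\beta_1$ and $u_D$ with velocity $\vartheta\beta_2$. Hence, for $|u_D|^2<1/4$,
\[
\cT b=F-F_*+(1-\rho^{-2})\,n\,u_D^TS\beta_2+(|D|+2)\rho^{-2}\,u_D\cdot\beta_2 .
\]
This gives \eqref{solve}. Elsewhere the right side is multiplied by $\vartheta$ and the term $\beta_2\cdot\nabla\vartheta$ is added, so the polynomial bound holds as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
\emph{Step 1: reduction to Theorem \ref{th2}.} Put $\bar\alpha=\min(\alpha,4)$ and $p=\bar\alpha-\delta$, where $\delta$ is small in terms of $\alpha$ and $E$. By Lemma \ref{heat}, at a cost $o(1)$ in total variation we may replace $\xi$ by $Y+\sqrt\tau N$. Here $\tau=2n^{-\ep}$, $N$ is an independent standard normal variable, and $Y$ has a density at most $2f$.

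Call $e$ an \emph{edge} if $|Y_e|>n^{1/2-\delta}$. Put $\varsigma^2=\tau+\Var(Y\mid|Y|\le n^{1/2-\delta})$, so that $\varsigma\to1$, and put $h_e=Y_e/(\varsigma\sqrt n)$. Dividing the matrix by $\varsigma$ does not change $u$. It produces $H=A+X+\Gamma$, where $A$ is the sum of $h_eJ_e$ over the edges, $X$ is the sum over the other $e$, and $t=\tau/\varsigma^2$. Let $D$ be the set of endpoints of the edges. We condition on $A$. The bound on the $p$-th moment gives
\begin{gather*}
\E\big[(1+h_e^2)\mathbf 1_{\{e\text{ is an edge}\}}\big]+|\E x|\le Cn^{-\bar\alpha/2+9\delta/2},\\
\E|x|^3\le Cn^{-\min(p,3)/2},\qquad\E x^4\le Cn^{-p/2-\delta(4-p)} .
\end{gather*}
By Markov's inequality, with probability tending to one there are no loops, so that $S_{ii}=1+\sum_jA_{ij}^2$, and
\begin{equation}\label{count}
\sum_{i\in D}S_{ii}\le d:=n^{2-\bar\alpha/2+5\delta}.
\end{equation}
Thus (a)--(c) hold.

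For (d) we use the local law of Aggarwal \cite{Ag}. It concerns real Wigner matrices with centred entries of variance $1/n$ off the diagonal and of order $1/n$ on it, whose normalized entries have a uniformly bounded moment of some order larger than $2$. It implies that the estimate in (d) fails with probability at most $Cn^{-c\log\log n}$. The negligible mean of $Y$ and the rescaling by $1+o(1)$ do not affect this. By Markov's inequality, (d) then holds conditionally on $A$, for all $A$ outside a set of probability $o(1)$.

Inserting the bounds above into $\cE$, with $\delta$ small, gives $\cE\le Cn^{(3-\alpha)_+/2-\delta/2}$. We choose $\ep$ so that the error in Theorem \ref{th2} is at most
\begin{equation}\label{err}
n^{(3-\alpha)_+/2-\delta/4}.
\end{equation}
In particular, \emph{if $\alpha\ge3$, then the laws of $u$ and $z/|z|$ merge in total variation}. By Lemma \ref{apriori} we may assume $\la=E+o(1)$.

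\medskip
\emph{Step 2: the covariance.} The matrix $S$ is block diagonal along the components of the graph of edges. On an isolated edge of weight $h$ its eigenvalues are $1\pm\la h+h^2$. For an endpoint $i$, with $v=1+h^2$, we therefore have
\begin{equation}\label{var}
\frac1{(S^{-1})_{ii}}=v+\frac{\la^2}v-\la^2\ \ge\ 1-\gamma(\la).
\end{equation}
When $|\la|>1$, equality holds at $h^2=|\la|-1$.

We now divide $z$ by $(n^{-1}\tr S^{-1})^{1/2}=1+O(d/n)$, which does not change $z/|z|$. Let $\sigma_i$ be the resulting variance of $z_i$ given $(A,\la)$. Then $\sum_i\sigma_i=n$ and $c/S_{ii}\le\sigma_i\le C$. For $i\notin D$ we have $\sigma_i=1+O(d/n)$.

If $\alpha\ge3$, then counting trees with two and with three edges shows the following, with probability tending to one. Every component has at most three vertices, and the union $D_3$ of the components with three vertices satisfies
\begin{equation}\label{three}
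\sum_{i\in D_3}S_{ii}\le n^{10\delta}.
\end{equation}

For a closed interval $\cI\subset(0,\infty)$ with nonempty interior, put $N_n(\cI)=n^2\P(|\xi|/\sqrt n\in\cI)$. A given edge is isolated with probability $1-o(1)$. So if $N_n(\cI)\to\infty$ along a subsequence, then along it, with probability tending to one, at least $N_n(\cI)/4$ isolated edges have $|h_e|$ in any prescribed neighbourhood of $\cI$. If $\alpha<\infty$, there is a subsequence along which
\begin{equation}\label{many}
N_n(\cI)=n^{2-\alpha/2+o(1)}.
\end{equation}
Indeed, the upper bound is Markov's inequality. If the lower bound failed along every subsequence, covering a half-line by geometrically growing intervals $\sqrt n\,\cI$ would give a finite moment of order larger than $\alpha$. For a regularly varying tail, \eqref{many} holds along the whole sequence.

\medskip
\emph{Step 3: sufficiency.} Assume \eqref{tail} and $\alpha>2+2\gamma(E)$. This covers (ii) and the sufficiency in (i). The law of $u$ is invariant under permutations of the coordinates. Hence it is enough to show that, given a typical $(A,\la)$, a uniformly permuted copy of $z$ is close to $N(0,I)$ in total variation.

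Let $\phi_\sigma$ be the density of $N(0,\sigma)$, and put $\phi=\phi_1$. Set
\begin{equation}\label{norm}
T=\sqrt{2\log n},\qquad\|\psi\|_*^2=\int_{-T}^T\psi^2/\phi .
\end{equation}
We have $2-\bar\alpha/2<1-\gamma(E)$. Use \eqref{count} and \eqref{var} on the isolated edges, and \eqref{Sbd} and \eqref{three} on $D_3$. For small $\delta$ they give
\begin{equation}\label{Lam}
\Lambda:=T\sum_{i\in D}S_{ii}\,n^{-1/\max(\sigma_i,1)}\to0 .
\end{equation}

Split the coordinates into three groups of size $n/3+O(1)$, so that no group contains two vertices of one component, and so that $\sum(\sigma_i-1)=O(\sqrt d)$ in each group. Such a splitting exists: assign the components independently at random, and apply Chebyshev's inequality. It is enough to permute inside each group.

Fix a group and condition on the coordinates in the earlier groups. The coordinates of this group are then independent, with normal densities $q_i$. As random functions the $q_i$ are independent, and $\E q_i=\phi_{\sigma_i}$. The conditional variance is at least $c/S_{ii}$, so $\|q_i\|_\infty\le C\sqrt{S_{ii}}$. For $i\notin D$ we have $q_i=\phi_{\sigma_i}$. We check that the three quantities in Lemma \ref{perm} tend to zero in mean. Adding the errors of the three groups then finishes this step.

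First, $\sum_i\P(|z_i|>T)\le C/T+\Lambda$. Next,
\[
\sum_{i\in D}\E\|q_i\|_*^2\le C\sum_{i\in D}\sqrt{S_{ii}}\int_{-T}^T\phi_{\sigma_i}/\phi\le Cn\Lambda=o(n).
\]
It follows that $\sum_i\E\|q_i-\phi\|_*^2=o(n)$, and by independence that
\[
\E\Big\|\sum_i(q_i-\phi)\Big\|_*^2\le\Big\|\sum_i(\phi_{\sigma_i}-\phi)\Big\|_*^2+o(n).
\]
Write $\phi_\sigma-\phi=\frac12(\sigma-1)\phi''+\psi_\sigma$. The linear terms add up to a function of norm $O(\sqrt d)$. It remains to prove that $\sum_i\|\psi_{\sigma_i}\|_*=o(\sqrt n)$.

For $|\sigma-1|\le1/2$ we have $\|\psi_\sigma\|_*\le C(\sigma-1)^2$. So the indices outside $D$ contribute $O(d^2/n)=o(\sqrt n)$. In general, direct integration gives
\[
\|\psi_{\sigma_i}\|_*\le C\sqrt{TS_{ii}}\,\big(1+n^{1/2-1/\sigma_i}\big).
\]
By \eqref{three} and \eqref{Lam}, this disposes of $D_3$. If $\alpha>3$, it disposes of all of $D$, by \eqref{count} and \eqref{Lam}.

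Suppose finally that $\alpha=3$. Then $\gamma(E)<1/2$, so $\sigma_i\le2-c$ on isolated edges, and there $\|\psi_{\sigma_i}\|_*\le C\sqrt{1+h^2}$. For small $h$, \eqref{var} gives $\sigma_i-1=O(h^2+d/n)$. Thus
\[
\|\psi_{\sigma_i}\|_*\le C\min(h^4,h^2)+C(d/n)^2 .
\]
By \eqref{tail} and dominated convergence,
\[
n^{3/2}\,\E\min(h_e^4,h_e^2)\le C\int_0^\infty\min(s^3,s)\,n^{3/2}\,\P(|\xi|>s\sqrt n/2)\,ds\to0 .
\]
So the isolated edges contribute $o(\sqrt n)$ in probability, as required.

\medskip
\emph{Step 4: necessity of \eqref{tail}, and the case $\alpha<3$.} Put $\varphi(s)=\cos s+\frac12e^{-1/2}(s^2-3)$. On the sphere define
\[
\Theta(u)=\frac1{\sqrt n}\sum_i\varphi(\sqrt n\,u_i)=\frac1{\sqrt n}\sum_i\big(\cos(\sqrt n\,u_i)-e^{-1/2}\big).
\]
This function is $\sqrt n$-Lipschitz. Let
\[
\Phi(\sigma)=\int\varphi\,\phi_\sigma=e^{-\sigma/2}-e^{-1/2}+\tfrac12e^{-1/2}(\sigma-1).
\]
Then $\Phi$ is strictly convex, and $\Phi(1)=\Phi'(1)=0$.

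Condition on $(A,\la)$ and put $\eta=\sqrt n/|z|-1$. Gaussian concentration, together with $|z|\ge|z_{D^c}|$, gives $\E\eta^2=O(1/n)$ and $\E\eta^2|z|^2=O(1)$. By Taylor's formula,
\[
\sqrt n\,\Theta(z/|z|)=\sum_i\varphi(z_i)+\eta\sum_iz_i\varphi'(z_i)+O(\eta^2|z|^2).
\]
Both sums have variance $O(n)$, by the Gaussian Poincar\'e inequality. The second has mean $2\sum_i\sigma_i\Phi'(\sigma_i)=O(d)$. Consequently
\begin{equation}\label{Theta}
\Theta(z/|z|)=\mu+Z+o_{L^1}(1),\qquad \mu=\frac1{\sqrt n}\sum_i\Phi(\sigma_i),
\end{equation}
where $\E Z=0$ and $\E Z^2\le C$. For a uniform vector the same holds with $\mu=0$. On an isolated edge with $|h|\ge4$ we have $\sigma_i\le1/8$. Since $\Phi\ge0$, Step 2 gives
\[
\mu\ge c\,n^{-1/2}N_n([5,\infty))
\]
with probability tending to one, whenever $N_n([5,\infty))\to\infty$.

Let $\alpha<3$. Along the subsequence \eqref{many} we have $\mu\ge n^{(3-\alpha)/2-o(1)}$. Apply Theorem \ref{th2} to $F=|\Theta(u)-\mu|$. By \eqref{err} and \eqref{Theta},
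\[
\E\big[\chi\,|\Theta(u)-\mu|\bigm|A\big]\le C+n^{(3-\alpha)/2-\delta/4}.
\]
Hence $\Theta(u)\to\infty$ in probability, whereas $\Theta$ is tight under the uniform law. So $\Delta_n\to1$ along this subsequence.

Now let $\alpha\ge3$ and suppose that \eqref{tail} fails. Along a subsequence, $\mu\ge c>0$ with probability tending to one. Let $\Theta_R$ be $\Theta$ truncated to $[-R,R]$. By Step 1 and \eqref{Theta}, $\E\Theta_R(u)\ge c-C/R-o(1)$. Under the uniform law the mean of $\Theta_R$ is at most $C/R+o(1)$. Taking $R$ large gives $\limsup\Delta_n>0$. This completes the proof of (i).

\medskip
\emph{Step 5: the case $3\le\alpha<2+2\gamma(E)$.} Here $|E|>1$ and $\alpha<4$. Let $\cI$ be a short interval around $\sqrt{|E|-1}$. By \eqref{var} and \eqref{many}, along a subsequence $z$ has $n^{2-\alpha/2+o(1)}$ independent coordinates whose variances are as close as we wish to $1/(1-\gamma(E))$. Also $|z|^2/n\to1$ in probability. So for any $\eta>0$, if $\cI$ is short enough, then with probability tending to one along that subsequence,
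\begin{equation}\label{max}
\frac{n\|u\|_\infty^2}{2\log n}\ge\frac{2-\alpha/2}{1-\gamma(E)}-\eta .
\end{equation}
The right side exceeds $1$ for small $\eta$. For a uniform vector the left side tends to $1$ in probability. Hence $\Delta_n\to1$ along the subsequence. Together with Step 4 this proves (iii).
\end{proof}

\section{Some lemmas}

The first lemma is a form of the reverse heat flow of \cite{EPRSY}.

\begin{lemma}\label{heat}
Let $\xi$ be regular and $\tau=2n^{-\ep}$. For large $n$ there is a variable $Y$, with density at most $2f$, such that $Y+\sqrt\tau N$ is within $n^{-50}$ of $\xi$ in total variation. Moreover $\E Y=O(n^{-25})$ and $\E Y^2\to1$.
\end{lemma}

\begin{proof}
Put $f_s=\sum_{j<k}(-s/2)^jf^{(2j)}/j!$. The derivative of $f_s*\phi_s$ in $s$ is a constant times $s^{k-1}f^{(2k)}*\phi_s$. Hence $\|f_\tau*\phi_\tau-f\|_1\le C\tau^k$. Let $\Omega=\{|f_\tau-f|\le f/2\}$. By regularity,
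\[
\int_{\Omega^c}|f_\tau|\le C\int|f_\tau/f-1|^kf\le C\tau^k .
\]
Take $k$ large and give $Y$ the density proportional to $f_\tau\mathbf 1_\Omega$. The last two assertions follow from the Cauchy--Schwarz inequality and uniform integrability.
\end{proof}

The next three lemmas assume (a)--(d). Let $(\la_l,u_l)$ be the eigenpairs of $H$. Put
\[
V=X+\Gamma=\sum_ev_eJ_e,\qquad Q=I-uu^T,\qquad K=\sum_{l\ne a}\frac{u_lu_l^T}{\la_l-\la}.
\]
Fix a smooth $\theta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Define
\begin{equation}\label{chi}
\chi=\theta\big(n^{-2-12\ep}\tr K^2\big)\;\theta\big(4|\la-E|/r\big).
\end{equation}
This is a smooth function of $H$, and it vanishes near the matrices for which $\la$ is multiple. Let $\cY$ be the set of the vectors $u_l$ and $\Gamma u_l$ with $|\la_l-E|\le r$. Let $K_0$ be the part of the sum defining $K$ in which $|\la_l-E|>r$.

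\begin{lemma}\label{apriori}
The following statements hold w.o.p.
\begin{itemize}
\item[(i)] $\la=E+o(1)$ and $\|X\|+\|\Gamma\|\lesssim1$. For $\eta\ge n^{-1+\ep}$, at most $Cn\eta$ eigenvalues lie within $\eta$ of $\la$.
\item[(ii)] $\|y\|_\infty\lesssim n^{-1/2}$ for all $y\in\cY$, and $|u_D|+|Au|\lesssim\sqrt{d/n}$.
\item[(iii)] $\sum_jN_{jj}y_j\lesssim1$ for all $y\in\cY$, when $N$ is one of $I,K_0,K_0^2,K_0^3$, or $N=n\,y'y''^T$ with $y',y''\in\cY$.
\end{itemize}
They remain true, uniformly, if one $x_e$ is replaced by a constant of modulus at most $2n^{-\delta}$. In addition, $\P(\chi=1)\to1$.
\end{lemma}

\begin{proof}
Changing one $x_e$ changes the normalized trace of the resolvent by $O(1/(n\Im\zeta))$. So (d) persists, and the argument below applies to the changed matrix too.

By (d) and Vitali's theorem, the empirical spectral distribution converges to the semicircle law. Hence $\la=E+o(1)$. The imaginary part of (d) gives the counting bound. The matrix Bernstein inequality gives $\|X-\E X\|\le(\log n)^2$ w.o.p. Also $\|\E X\|\le2$, and $\|\Gamma\|\le3$ w.o.p. This proves (i).

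Condition on $X$, and write $A+X=\sum_k\nu_ko_ko_k^T$ with orthonormal $o_k$. A tilde denotes coordinates in this basis. The matrix $\tilde\Gamma$ has the same law as $\Gamma$. Let $\mathbf g_k$ be its $k$-th column without the diagonal entry, and let $G^{(k)}$ be the resolvent of the corresponding minor of $\tilde H$. Take $\zeta$ as in (d) with $\Im\zeta=n^{-1+\ep}$. By interlacing, $n^{-1}\tr G^{(k)}=m_{sc}+o(1)$, and therefore $\|G^{(k)}\|_{HS}^2\le Cn^{2-\ep}$. Schur's formula and concentration of Gaussian quadratic forms give, w.o.p.,
\[
\frac1{((\tilde H-\zeta)^{-1})_{kk}}=\nu_k-\zeta+\tilde\Gamma_{kk}-\mathbf g_k^TG^{(k)}\mathbf g_k=\nu_k-\zeta-t\big(m_{sc}(\zeta)+o(1)\big).
\]
Since $\Im m_{sc}\ge c$, we get $(1+\nu_k^2)\,\Im((\tilde H-\zeta)^{-1})_{kk}\le C/t$. Let $\Re\zeta$ run through a grid of mesh $1/n$. It follows that
\begin{equation}\label{flat}
(1+\nu_k^2)\,\tilde u_l(k)^2\le Cn^{-1+2\ep}\qquad\text{whenever }|\la_l-E|\le r .
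\end{equation}
The $k$-th coordinate of $\Gamma u_l$ in this basis is $(\la_l-\nu_k)\tilde u_l(k)$. So $\|\tilde y\|_\infty\lesssim n^{-1/2}$ for all $y\in\cY$.

Now conjugate $\tilde\Gamma$ by a diagonal matrix of independent fair signs $s_k$. This preserves its law and the spectrum of $H$. It multiplies $\tilde y_k$ by $s_k$ and $\tilde N_{kl}$ by $s_ks_l$. Hoeffding's inequality gives $q\cdot y\lesssim|q|n^{-1/2}$ w.o.p., for any vector $q$ that does not depend on the signs. Take $q=e_i$ and $q=Xe_i$. Since $Au=(\la u-Xu-\Gamma u)_D$, we obtain (ii).

For (iii), put $\Upsilon_{klm}=\sum_jo_k(j)o_l(j)o_m(j)$, so that $\sum\Upsilon_{klm}^2=n$. The sum to be bounded is
\[
\sum_{k,l,m}s_ks_ls_m\,\tilde N_{kl}\,\tilde y_m\,\Upsilon_{klm},
\]
and $\tilde N_{kl}\lesssim1$ in every case. The part with three distinct indices, and the part with three equal indices, have $L^2$ norm $\lesssim1$ with respect to the signs. The part with $k=l$ equals $q\cdot y$, where $q_j=\sum_k\tilde N_{kk}o_k(j)^2\lesssim1$. It was bounded above. If $N=ny'y''^T$, the parts with $l=m$ and $k=m$ have the same form. Otherwise $\|N\|\le C$, and by Cauchy--Schwarz these parts have squared $L^2$ norm at most $\|N\|^2\|\tilde y\|_\infty^2\sum\Upsilon_{klm}^2\lesssim1$. Hypercontractivity for polynomials in independent signs now gives (iii).

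For the last assertion we use the interlacing argument of \cite{NTV}. Let $q_k$ be the $a$-th unit eigenvector of the $k$-th minor of $\tilde H$. Its eigenvalue lies in $[\la_a,\la_{a+1}]$. Pairing the eigenvalue equation for $u$ with $q_k$ gives
\[
|\tilde u(k)|\,|q_k\cdot\mathbf g_k|\le\la_{a+1}-\la_a .
\]
By \eqref{flat}, at least $n^{1-3\ep}$ indices satisfy $\tilde u(k)^2\ge1/(2n)$. Each $q_k\cdot\mathbf g_k$ is $N(0,t/n)$. So with probability at least $1-n^{-\ep}$, fewer than $n^{1-3\ep}$ of them have modulus below $n^{-4\ep}\sqrt{t/n}$. In that case $\la_{a+1}-\la_a\ge n^{-1-5\ep}$. The gap $\la_a-\la_{a-1}$ is treated in the same way. The counting bound then gives $\tr K^2\le Cn^{2+11\ep}$, so $\chi=1$.
\end{proof}

We must differentiate expectations with respect to one entry without differentiating the test function. To do so, we offset the change of the entry by a change of $\Gamma$ that keeps $\la$ and $u$ fixed. Put $\Pi_e=J_e-QJ_eQ$. On functions of $(X,\Gamma)$, let $L_e$ be the derivative along the vector field $(J_e,-\Pi_e)$. Then $L_eH=QJ_eQ$, and this matrix annihilates $u$. Consequently
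\begin{equation}\label{rules}
L_e\la=0,\qquad L_eu=0,\qquad L_e\Pi_e=0,\qquad L_eK=-KJ_eK .
\end{equation}
Define $\cL_e=L_e+R_e$, where
\begin{align*}
R_e&=\frac nt\langle\Gamma,\Pi_e\rangle+\tr KJ_e\\
&=\frac nt\Big\{u^T\Gamma J_eu-\frac12(u^T\Gamma u)(u^TJ_eu)\Big\}+\tr KJ_e .
\end{align*}
By \eqref{rules},
\begin{equation}\label{LR}
L_eR_e=-\frac nt\Big\{|J_eu|^2-\frac12(u^TJ_eu)^2\Big\}-\tr(KJ_e)^2 .
\end{equation}
Let $\kappa_m$ be the cumulants of $x$, and put $m_0=\lceil10/\delta\rceil$. By (c), $n|\kappa_m|\le C_m$.

\begin{lemma}\label{expand}
Let $\Psi(H)$ be smooth near the support of $\chi$, with derivatives of polynomial growth. Put $[\Psi]_e=|\Psi|+|L_e\Psi|$ on this support, and $[\Psi]_e=0$ elsewhere. Suppose that $L_e^2\Psi=0$ and $[\Psi]_e\le n(1+\|H\|)$. If $x_e$ is a copy of $x$, then
\begin{equation}\label{cum}
\E\big[nv_e\chi\Psi-\partial_e(\chi\Psi)\big]=\sum_{\substack{0\le m\le m_0\\ m\ne1}}\frac{n\kappa_{m+1}}{m!}\,\E\,\cL_e^m(\chi\Psi)+O(n^{-5}).
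\end{equation}
For every $e$, each of $\E[nv_e\chi\Psi]$, $\E\,\partial_e(\chi\Psi)$ and $\E\,\cL_e^m(\chi\Psi)$, $m\le m_0$, is $\lesssim\E[\Psi]_e+n^{-5}$.
\end{lemma}

\begin{proof}
We compute the divergence of the field $H\mapsto QJ_eQ$ in the orthonormal basis built from the eigenvectors of $H$. Only the directions $M_l=uu_l^T+u_lu^T$, $l\ne a$, move $Q$, and they do so with velocity $M_l/(\la_l-\la)$. The contribution of $M_l$ is $u_l^TJ_eu_l/(\la_l-\la)$. Thus the divergence of $\Pi_e$ is $-\tr KJ_e$. Gaussian integration by parts along $\Pi_e$ now gives, by induction,
\begin{equation}\label{deriv}
\frac{\partial^m}{\partial x_e^m}\,\E_\Gamma[\chi\Psi]=\E_\Gamma\,\cL_e^m(\chi\Psi),
\end{equation}
where $\E_\Gamma$ integrates over $\Gamma$ only. Also
\begin{equation}\label{leib}
\cL_e^m(\chi\Psi)=\Psi\,\cL_e^m\chi+m\,(L_e\Psi)\,\cL_e^{m-1}\chi .
\end{equation}

On the support of $\chi$ we have $|\la_l-\la|\ge n^{-1-7\ep}$ for $l\ne a$. By Lemma \ref{apriori}(i) and (ii), w.o.p.\ on this support,
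\begin{equation}\label{Kbd}
\sum_{l\ne a}|\la_l-\la|^{-k}\lesssim n^k,\qquad(K^k)_{ij}\lesssim n^{k-1}\qquad(k=1,2,3).
\end{equation}
By \eqref{rules}, for $j\ge1$ the function $L_e^j\tr K^2$ is a combination of traces $\tr(K^{k_1}J_e\cdots K^{k_j}J_e)$ with $k_i\ge1$ and $\sum(k_i-1)=2$. Hence $L_e^j\chi\lesssim1$. In the same way \eqref{LR} gives $L_e^jR_e\lesssim1$ for $j\ge0$. Therefore $\cL_e^m\chi\lesssim1$ w.o.p.\ for $m\le m_0+1$, also when $x_e$ is frozen. On the exceptional event these quantities are bounded by polynomials in $n$ and $\|\Gamma\|$, so that event is negligible. This proves the bound on $\E\cL_e^m(\chi\Psi)$. It also bounds $\E\,\partial_e(\chi\Psi)$, which equals $\E\cL_e(\chi\Psi)$.

Put $\ell(s)=\E[\chi\Psi\mid x_e=s]$. The cumulant expansion \cite{KKP} states that
\[
\E\,x\ell(x)=\sum_{m=0}^{m_0}\frac{\kappa_{m+1}}{m!}\E\,\ell^{(m)}(x)+O\Big(\E|x|^{m_0+2}\sup_{|s|\le2n^{-\delta}}|\ell^{(m_0+1)}(s)|\Big).
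\]
The supremum is $\lesssim n^2$ by \eqref{deriv} and \eqref{leib}, so the remainder is $O(n^{-6})$. Finally, $\E[ng_e\chi\Psi]=t\,\E\,\partial_e(\chi\Psi)$ and $n\kappa_2+t=1$. This gives \eqref{cum}, and with it the bound on $\E[nv_e\chi\Psi]$. If $x_e=0$, that bound follows from the Gaussian identity alone.
\end{proof}

\begin{lemma}\label{stein}
For admissible $b$, the function $\cT b$ of \eqref{Tdef} satisfies $\E\,\chi\,\cT b\lesssim\cE$.
\end{lemma}

\begin{proof}
Put $\Xi=BH-HB$ and $\Xi_e=\langle\Xi,J_e\rangle$. For a constant antisymmetric matrix $\Omega$, the field $\Omega H-H\Omega$ generates rotations. It has zero divergence, it fixes the spectrum, and it moves $u$ with velocity $\Omega u$. Expanding $B$ in a constant basis, we obtain
\[
\sum_e\partial_e(\chi\Xi_e)=\chi\,\dv(Bu).
\]
On the other hand $\langle\Xi,H\rangle=0$, $Aw=0$ and $w=u-u_D$. Hence
\[
\sum_ev_e\Xi_e=-\langle\Xi,A\rangle=-w^THAb=-u^T(\la A-A^2)b+u_D^TVAb .
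\]
Therefore
\begin{equation}\label{ident}
\E\,\chi\cT b=\sum_{e\subset D}\E\big[nv_e\chi\,u^TJ_eAb\big]-\sum_e\E\big[nv_e\chi\Xi_e-\partial_e(\chi\Xi_e)\big].
\end{equation}
The pointwise estimates below hold w.o.p.\ on the support of $\chi$. The exceptional event is negligible as before.

The function $u^TJ_eAb$ is annihilated by $L_e$, and
\[
\sum_{e\subset D}|u^TJ_eAb|\le Cd\,|u_D|\,|Ab|\lesssim d^{3/2}/n .
\]
By Lemma \ref{expand}, the first sum in \eqref{ident} is $\lesssim d^{3/2}/n$.

For the second sum, note that $L_e\Xi_e=\tr(BQ\,J_eQJ_e)$ and $L_e^2\Xi_e=0$. Thus
\[
[\Xi_e]_e\le C\sum_{i,j\in e}\big(|\Xi_{ij}|+|(BQ)_{ij}|\big).
\]
Both $\Xi$ and $BQ$ have rank at most four. So for any set $U$ of coordinates,
\begin{equation}\label{triv}
\sum_{e\subset U}[\Xi_e]_e\le C|U|\,\big(\|\Xi_{UU}\|_{HS}+\|(BQ)_{UU}\|_{HS}\big).
\end{equation}
We have $|b|+|Hb|\lesssim n^{-1/2}$, $|Hw|\lesssim1$ and $|u_D|+|Hu_D|\lesssim\sqrt{d/n}$. For $U=\{1,\dots,n\}$, the bound \eqref{triv} is therefore $\lesssim\sqrt n$. For $U=D$ we use
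\[
\Xi_{DD}=b_D(Hw)_D^T+(Hw)_Db_D^T,\qquad(BQ)_{DD}=-|w|^2b_Du_D^T,
\]
together with $Hw=\la u-Hu_D$. The bound is then $\lesssim d^{3/2}/n$. At this cost we may apply \eqref{cum} to every $e$, including those with $x_e=0$.

For $m\ge3$ we have $|\kappa_{m+1}|\le C\E x^4$. These terms of \eqref{cum} contribute $\lesssim n^{3/2}\E x^4$ in total. For the terms $m=0$ and $m=2$ it is enough to prove
\begin{equation}\label{odd}
\sum_e\Xi_e\lesssim\sqrt d,\qquad\sum_e\big\{\Xi_e\,\cL_e^2\chi+2(L_e\Xi_e)\,\cL_e\chi\big\}\lesssim\sqrt d .
\end{equation}

Apply \eqref{triv} to $bu_D^T-u_Db^T$ in place of $B$. It shows that replacing $w$ by $u$ in $B$ changes both sums by $\lesssim\sqrt d$. After this replacement, put $b'=(\la-H)b$ and $b''=Qb$. Both vectors have length $\lesssim n^{-1/2}$. The diagonal indices $e=\{i\}$ contribute $\lesssim1$. For $e=\{i,j\}$ with $i\ne j$,
\[
\Xi_e=b_i'u_j+b_j'u_i,\qquad L_e\Xi_e=-(b_i''u_i+b_j''u_j)+2u_iu_j(b_i''u_j+b_j''u_i).
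\]
The last product contributes $\lesssim1$ in absolute value. So \eqref{odd} follows once we show that, for every $i$,
\begin{equation}\label{rows}
\sum_{j\ne i}u_j\lesssim1,\qquad\sum_{j\ne i}u_j\,\cL_{\{i,j\}}^2\chi\lesssim1,\qquad\sum_{j\ne i}\cL_{\{i,j\}}\chi\lesssim\sqrt n .
\end{equation}

Let $M$ and $M'$ range over $I$, the matrices $n^{1-k}K^k$ with $1\le k\le3$, and the matrices $nyy'^T$ with $y,y'\in\{u,\Gamma u\}$. By \eqref{rules} and \eqref{LR}, $\cL_{\{i,j\}}\chi$ is a combination of entries $M_{ij}$. Likewise $\cL_{\{i,j\}}^2\chi$ is a combination of products $M_{ij}M'_{ij}$ and $M_{ii}M'_{jj}$. The coefficients are $\lesssim1$ and do not depend on $i,j$. By \eqref{Kbd}, each $M$ has the form
\[
M=M^0+n\sum_lc_l\,y_ly_l'^T,\qquad y_l,y_l'\in\cY,\qquad\sum_l|c_l|\lesssim1,
\]
where $M^0$ is $0$, $I$ or $n^{1-k}K_0^k$. In particular $\|M^0\|\le C$. Lemma \ref{apriori}(ii) and (iii) now give
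\[
\sum_jM_{jj}u_j\lesssim1,\qquad\sum_jM_{ij}M'_{ij}u_j\lesssim1,\qquad\sum_jM_{ij}\lesssim\sqrt n .
\]
In the last two sums, the terms that contain an entry of a matrix $M^0$ are bounded directly by Cauchy--Schwarz. Omitting $j=i$ is harmless. This proves \eqref{rows}.
\end{proof}

The use of Wick's formula in the last lemma follows Han and Niles-Weed \cite{HN}.

\begin{lemma}\label{perm}
Let $y_1,\dots,y_N$ be independent with densities $q_i$, where $N\le n$. With the notation \eqref{norm}, suppose that
\[
\sum_i\P(|y_i|>T)\to0,\qquad\frac1N\sum_i\|q_i-\phi\|_*^2\to0,\qquad\frac1N\Big\|\sum_i(q_i-\phi)\Big\|_*^2\to0 .
\]
Then a uniformly permuted copy of $(y_i)$ is within $o(1)$ of $N(0,I_N)$ in total variation.
\end{lemma}

\begin{proof}
Replace each $y_i$ with $|y_i|>T$ by a fresh standard normal variable. This costs $o(1)$. The new density is $(1+\psi_i)\phi$, where
\[
\psi_i=(q_i/\phi-1)\mathbf 1_{[-T,T]}+\P(|y_i|>T)-\mathbf 1_{[-T,T]^c}.
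\]
Let $C=(C_{ij})$ be the Gram matrix of the $\psi_i$ in $L^2(\phi)$. Since $\int_{|y|>T}\phi=o(1/n)$, we have $\tr C=o(N)$ and $\sum_{i,j}C_{ij}=o(N)$.

Let $(Z_i)$ be a circular complex Gaussian vector with covariance $C$, and let $\mathsf e_k$ be the $k$-th elementary symmetric polynomial. Consider the likelihood ratio of the permuted vector with respect to $N(0,I_N)$. By Wick's formula its second moment is
\[
\frac1{N!}\sum_\pi\prod_i(1+C_{i\pi(i)})=\sum_{k=0}^N\frac{(N-k)!}{N!}\,\E|\mathsf e_k(Z)|^2 .
\]
We have $(N-k)!/N!\le(3/N)^k$, and the $\mathsf e_k(Z)$ are mutually orthogonal. So the second moment is at most
\[
\E\prod_i\big|1+\sqrt{3/N}\,Z_i\big|^2\le\E\exp\Big\{2\sqrt{3/N}\,\Re\sum_iZ_i+\frac3N\sum_i|Z_i|^2\Big\}.
\]
The linear term in the exponent is a centred normal variable of variance $o(1)$. Also $\E\exp\{s\sum|Z_i|^2\}\le(1-s\tr C)^{-1}$ when $0\le s\tr C<1$. By Cauchy--Schwarz the right side is $1+o(1)$, which proves the lemma.
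\end{proof}

\section{Applications}

Throughout this section $\xi$ is regular, $\alpha>2$ and $|E|<2$. We begin with the strong representation described in the introduction.

\begin{example}\label{ex1}
The convergence $\Delta_n\to0$ is equivalent to the following statement. \emph{On one probability space there are copies of the $W_n$, and uniform points $\omega_n\in\Sp^{n-1}$, such that almost surely $W_n\omega_n=\la_a\omega_n$ for all large $n$.} In particular, for $|E|<1+1/\sqrt2$ such a representation exists if and only if \eqref{tail} holds.
\end{example}

\begin{proof}
Suppose that $\Delta_n\to0$. Couple $u$ and $\omega_n$ maximally, and draw $W_n$ from its conditional law given $u$. Let $\mu_n$ be the law of $(W_n,\omega_n)$, and let $\varphi_n$ be the indicator of the event $W_n\omega_n\ne\la_a\omega_n$. Then $\mu_n\varphi_n^{-1}$ converges weakly to the unit mass at $0$. By \cite[Theorem 1.1]{BH} there are copies for which $\varphi_n\to0$ almost surely, and then $\varphi_n=0$ eventually. Explicitly, take one uniform variable $U$ on $(0,1)$, and sample from $\mu_n$ conditioned on $\varphi_n=\mathbf 1_{\{U\le\mu_n(\varphi_n=1)\}}$.

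Conversely, multiplying $\omega_n$ by a fair sign shows that $\Delta_n\le\P(W_n\omega_n\ne\la_a\omega_n)$ in every coupling.
\end{proof}

\begin{example}
Let $\xi$ have the Student law with $\nu>2$ degrees of freedom, scaled to variance one. Its tail is asymptotic to a constant times $x^{-\nu}$, and every $f^{(j)}/f$ is bounded. Theorem \ref{th1} gives the following.
\begin{itemize}
\item If $\nu<3$, then $\Delta_n\to1$ at every bulk energy.
\item If $\nu=3$, then $\Delta_n\not\to0$ at every bulk energy.
\item If $3<\nu<4$, put $E_\nu=1+\sqrt{\nu/2-1}$. Then $\Delta_n\to0$ for $|E|<E_\nu$, and $\Delta_n\to1$ for $E_\nu<|E|<2$.
\item If $\nu\ge4$, then $\Delta_n\to0$ at every bulk energy.
\end{itemize}
\end{example}

\begin{remark}
On both sides of $E_\nu$ the eigenvectors are delocalized and the local eigenvalue statistics are those of the Gaussian orthogonal ensemble \cite{Ag}. So the transition at $E_\nu$ takes place inside the delocalized phase.
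\end{remark}

O'Rourke, Vu and Wang \cite[Section 4.1]{OVW} asked whether the limiting law of $\|u\|_\infty$ is universal. The positive answers in \cite{BBS,Os,BL} concern light tails. For regular entries we can reduce the moment assumption in the bulk, and show that universality fails when it is reduced too far.

\begin{example}
Suppose that $\alpha>\alpha_c(E)$, or that $|E|<1+1/\sqrt2$ and \eqref{tail} holds. Then, for every real $s$,
\[
\P\big(n\|u\|_\infty^2-2\log n+\log\log n+\log\pi\le s\big)\to\exp(-e^{-s/2}).
\]
If $\P(|\xi|>x)$ is regularly varying and $3\le\alpha<4$, then in probability
\[
\frac{n\|u\|_\infty^2}{2\log n}\to\max\Big\{1,\ \frac{2-\alpha/2}{1-\gamma(E)}\Big\}.
\]
\end{example}

\begin{proof}
The first limit holds for a normalized standard Gaussian vector, so it follows from Theorem \ref{th1}.

For the second, Step 1 of the proof of Theorem \ref{th1} lets us replace $u$ by $z/|z|$. The coordinates outside $D$ are independent with variance $1+o(1)$, and they give the value $1$. By \eqref{count} and \eqref{var}, the isolated edges account for at most $n^{2-\alpha/2+5\delta}$ coordinates, each of variance at most $(1-\gamma(E))^{-1}+o(1)$. By \eqref{three}, at most $n^{10\delta}$ coordinates remain, and their variances are bounded independently of $\delta$. A union bound gives the upper estimate, since $\delta$ is arbitrarily small. When the second term of the maximum exceeds $1$, the matching lower estimate is \eqref{max}.
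\end{proof}

\end{document}
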